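# Recovering the Latent Classes of the Hierarchical Beta Negative Binomial Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the infinitely many latent classes of an admixture can be recovered when the number $D$ of individuals grows and the distribution of their sizes stays fixed. Our model is the hierarchical beta-negative binomial process (HBNBP), with a known shape $r$ and concentration $\theta$ common to all individuals, and with class distributions in a compact finite-dimensional family. No separation, anchor or rank condition is imposed. Suppose that the class weights are at most $\beta<1$ and lie under an envelope decaying faster than every power. We show that the posterior of the entire base measure contracts in Wasserstein distance at rate $D^{-\kappa+o(1)}$, where $\kappa=1/(2\max\{1,\theta(1+\beta)\})$, uniformly over the positions of the classes. For multinomial and Gaussian classes this exponent is minimax once $\lceil2\theta\rceil+1$ weights are allowed to equal $\beta$. For each fixed such base measure, every single class is recovered at rate $D^{-1/2+o(1)}$. On the same multinomial and Gaussian parameter sets, no uniform polynomial rate is possible under the nonhierarchical beta-negative binomial process, the gamma-Poisson process, or the hierarchical Dirichlet process with sizes having all moments. The upper bounds rest on a dimension-free inequality that converts an HBNBP admixture into a pure mixture at polynomial cost.

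## 1 Introduction

An admixture model describes each individual as a collection of observations that come from several latent classes. The classes are ancestral populations when the individuals are genotypes (Pritchard et al., 2000), topics when they are documents (Blei et al., 2003), and kinds of object when they are images. In each case the fitted classes are inspected and interpreted. It therefore matters whether they approach the classes that generated the data, and how quickly.

For finitely many classes much is known (X. Nguyen, 2015; Wang, 2019; Do et al., 2025). The guarantees deteriorate as classes become numerous or close together, and V. Nguyen and Ho (2026) show that this deterioration is unavoidable in latent Dirichlet allocation.

Bayesian nonparametric priors produce infinitely many classes, typically dense in the parameter space, and here the known rates are slow. For the *hierarchical Dirichlet process* (HDP) of Teh et al. (2006), X. Nguyen (2016) proved contraction of the base measure when both the number and the size of the individuals diverge. His bounds for infinitely many atoms are slower than polynomial, and he singles out individuals of fixed size as an unresolved case. In ordinary infinite mixtures, polynomial rates are available for rough kernels (Rousseau and Scricciolo, 2024). For Gaussian kernels, however, the minimax rate is logarithmic (Dedecker and Michel, 2013), and even an isolated atom cannot be estimated uniformly at a polynomial rate (T. Nguyen et al., 2026).

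Broderick, Mackey, Paisley and Jordan (2015) proposed to model the counts of the classes directly. They introduced the *beta-negative binomial process* (BNBP), found independently by Zhou et al. (2012), and combined it with the hierarchical beta process of Thibaux and Jordan (2007) to obtain the HBNBP. In their document experiment the HBNBP outperformed the HDP, and they conjectured that its use of document length was the reason. Subsequent theory has described the combinatorial structure of these priors (Heaukulani and Roy, 2016). We know of no result on whether the HBNBP recovers its classes.

We show that it does, and that the random sizes are the reason. Under the HBNBP every class, however rare, occasionally contributes a long batch of observations to an individual. These batches are unlabeled, superimposed on one another and strongly biased toward the heaviest classes. Our first contribution is an inequality that undoes all three effects at polynomial cost.

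Our second contribution is the resulting asymptotic theory, for fixed hyperparameters, a finite-dimensional family of classes and rapidly decreasing weights. The beta process posterior recovers the whole base measure at a polynomial rate whose exponent does not depend on the kernel or its dimension. It also recovers each class at a nearly parametric rate. Our third contribution is a pair of lower bounds for regular kernels. One shows that the exponent is optimal when sufficiently many weights may be maximal. The other shows that the familiar light-tailed alternatives to the HBNBP admit no uniform polynomial rate.

Section 2 sets out the model. Section 3 states the main inequality and two consequences. Section 4 treats the posterior, Section 5 gives the lower bounds, and Section 6 concludes. Proofs appear in the appendices.

## 2 Hierarchical beta-negative binomial admixtures

We write $\|\sigma\|$ for the total variation norm of a signed measure and $h(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance. For probability measures, $h^2\le\|P-Q\|\le2h$.

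### 2.1 Classes and base measures

A class is a distribution $F_\psi$, $\psi\in\Psi$, on a standard Borel space $\mathcal X$. We identify $\psi$ with $F_\psi$ and put $\rho(\psi,\psi')=\|F_\psi-F_{\psi'}\|$. Except in Theorem 1, we assume throughout that $\Psi$ is *finite-dimensional*:

**(K)** $(\Psi,\rho)$ is compact, and for some $C$ and every $\varepsilon\le1$ it can be covered by $(C/\varepsilon)^C$ balls of radius $\varepsilon$.

This holds for all distributions on a finite vocabulary, where $\rho$ is the $\ell^1$ distance. It also holds for Gaussian location families over a cube, where $\rho$ is equivalent to the Euclidean distance.

A *base measure* is a finite or infinite sum $B=\sum_kb_k\delta_{\psi_k}$ with distinct $\psi_k$ and summable weights $1>b_1\ge b_2\ge\cdots$. We use two parameter sets:

$$\mathcal B(\beta,M)=\{B:\ b_1\le\beta,\ B(\Psi)\le M\},\qquad \mathcal B(\bar b)=\{B:\ b_k\le\bar b_k\text{ for all }k\}.$$

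Here $\beta\in(0,1)$, and $\bar b$ is an *envelope*: a positive nonincreasing sequence with $\bar b_1<1$ and $k^p\bar b_k\to0$ for every $p$.

### 2.2 The model

Fix $r,\theta>0$. Given $B$, an individual is generated by drawing, independently over $k$,

$$p_k\sim\mathrm{Beta}\big(\theta b_k,\theta(1-b_k)\big),\qquad i_k\sim\mathrm{NB}(r,p_k),\qquad x_{k,1},\dots,x_{k,i_k}\overset{iid}\sim F_{\psi_k}. \tag{1}$$

The law $\mathrm{NB}(r,p)$ gives mass $\frac{\Gamma(j+r)}{j!\,\Gamma(r)}(1-p)^rp^j$ to $j$. We observe only the multiset $X$ of all the $x_{k,n}$, without labels. Its size is $N$ and its law is $P_B$. The data are $D$ independent individuals $X_1,\dots,X_D$.

The prior $\Pi$ is the beta process $\mathrm{BP}(\theta_0,\gamma_0,H)$. That is, the pairs $(b_k,\psi_k)$ form a Poisson process with intensity $\gamma_0\theta_0b^{-1}(1-b)^{\theta_0-1}db\,H(d\psi)$. The number of weights above $x$ grows like $\gamma_0\theta_0\log(1/x)$, so almost every draw lies in some $\mathcal B(\bar b)$.

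This is the HBNBP in the form used in the Gibbs conditionals of Broderick et al. (2015), with common individual-level hyperparameters and unit individual-level mass. Their displayed hierarchy also rescales the base measure; the results of Section 3 then apply to the rescaled measure. The mean of $N$ is finite when $\theta(1-b_1)>1$, and the data then contain $O(D)$ observations. For their choice $\theta=10$ this means $b_1<0.9$.

### 2.3 Distances

We compare whole base measures by

$$W(B,B')=\sup\Big\{\int f\,d(B-B'):\ |f|\le1,\ f\text{ is 1-Lipschitz}\Big\},$$

which is the Wasserstein distance $W_1$ when the total masses agree.

To compare single classes, fix a threshold $t\in(0,1)$ and consider the atoms of weight greater than $t$. Let $d_t(B,B')$ be the minimum, over bijections between these atoms of $B$ and of $B'$, of the largest value of $|b-b'|+\rho(\psi,\psi')$. Set $d_t=\infty$ if the numbers of such atoms differ, and $d_t=0$ if neither measure has any.

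## 3 Admixtures and mixtures

Recovery would be much easier if each individual came from one class and had as many observations as we wished. The data would then follow, up to normalization, the case $l=1$ of

$$G_{l,m}(B)=\sum_kb_k^l\,F_{\psi_k}^{\otimes m}.$$

Our main inequality says that $P_B$ controls all of these measures.

**Theorem 1.**

**Summary:** An HBNBP admixture determines the pure mixture with $m$ observations per individual, at a cost polynomial in $m$.

**Detailed:** Let $\beta,\eta\in(0,1)$ and $M<\infty$. There is a constant $C$, depending only on $r,\theta,\beta,M,\eta$, such that for every family $\Psi$, all $B,B'\in\mathcal B(\beta,M)$ and all integers $l,m\ge1$,

$$\|G_{l,m}(B)-G_{l,m}(B')\|\le C\,m^{\theta(1+\beta)/2}\,h(P_B,P_{B'})^{1-\eta}.$$

The proof, in Appendix B, has two steps. An individual is a union of a Poisson number of batches, each drawn from a single class, and a convolution logarithm separates them. A class of weight $b$ produces batches of size at least $m$ at a rate of order $b\,m^{-\theta}m^{\theta b}$. The second step removes the bias $m^{\theta b}$, for infinitely many weights at once, by reweighting the batches according to their size. This costs only a factor $h^{-\eta}$, because only boundedly many weights lie outside any neighborhood of zero.

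Since $m$ observations locate a class to within about $m^{-1/2}$, Theorem 1 yields an inverse bound in the sense of X. Nguyen (2013).

**Theorem 2.**

**Summary:** The base measure is a Hölder continuous function of the law of one individual.

**Detailed:** Assume (K). For every $\beta$, $M$ and $\eta>0$ there is a constant $C$ such that, for all $B,B'\in\mathcal B(\beta,M)$,

$$W(B,B')\le C\,h(P_B,P_{B'})^{2\kappa(\beta)-\eta},\qquad \kappa(\beta)=\frac1{2\max\{1,\theta(1+\beta)\}}.$$

Large values of $l$ in Theorem 1 suppress the light classes. This lets us isolate a class even when infinitely many others accumulate at it.

**Theorem 3.**

**Summary:** At every base measure, each class is a nearly Lipschitz function of the law of one individual.

**Detailed:** Assume (K). Let $B^*$ be any base measure, let $t\in(0,1)$ differ from all of its weights, and let $\eta>0$. There are $C,h_0>0$, depending on $B^*,t,\eta$, such that every base measure $B$ with $h(P_B,P_{B^*})\le h_0$ satisfies

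$$d_t(B,B^*)\le C\,h(P_B,P_{B^*})^{1-\eta}.$$

No such bound holds for the HDP, whatever the distribution of the sizes. There, replacing an atom by two nearby atoms of half the weight changes the law of an individual arbitrarily little.

**Comparison with Do et al. (2025).** The closest precedent for Theorem 1 is their Proposition 1. It bounds the distance between mixtures of $m$-fold products by the distance between finite Dirichlet admixtures with $m$ words. Its constant grows exponentially in $m$, and every document must have $m$ words. In Theorem 1 one fixed law controls every $m$, and the polynomial growth is what permits polynomial rates for infinitely many classes. Inverse bounds for finite mixtures of products are due to Wei and Nguyen (2022). Taking logarithms to exploit independent counts underlies the cumulant method of Podosinnikova et al. (2015) and the decompounding of Buchmann and Grübel (2003). Cirkovic and Wang (2026) use heavy-tailed document lengths to estimate finitely many linearly independent topics.

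## 4 Posterior asymptotics

We assume that $H$ is a continuous probability measure giving mass at least $(\varepsilon/C)^C$ to every ball of radius $\varepsilon\le1$, for some $C$. Every Dirichlet distribution on the simplex qualifies.

**Theorem 4.**

**Summary:** For rapidly decreasing weights, the posterior recovers the base measure at a polynomial rate and each class at a nearly parametric rate.

**Detailed:** Assume (K) and the condition on $H$, and let $\theta_0,\gamma_0>0$. Let $\bar b$ be an envelope, $\beta=\bar b_1$ and $\eta>0$. As $D\to\infty$:

(a) $\displaystyle\sup_{B^*\in\mathcal B(\bar b)}\mathbb E_{B^*}\,\Pi\big(W(B,B^*)>D^{-\kappa(\beta)+\eta}\mid X_1,\dots,X_D\big)\to0$.

(b) For every $B^*\in\mathcal B(\bar b)$ and every $t\in(0,1)$ that is not one of its weights,

$$\mathbb E_{B^*}\,\Pi\big(d_t(B,B^*)>D^{-1/2+\eta}\mid X_1,\dots,X_D\big)\to0.$$

The prior does not depend on $\beta$ or on the envelope. Part (b) also justifies a practice of Broderick et al. (2015), who count the components whose sampled weight exceeds a small threshold. That count is consistent for the number of true classes above the threshold.

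A polynomial rate remains available without any decay condition, and so in particular for the power-law weights of the three-parameter beta process. We prove this for an estimator, with an exponent that we do not claim to be sharp.

**Proposition 5.** Assume (K). For every $\beta$ and $M$ there are $\kappa'>0$ and estimators $\hat B_D$ such that $\sup_{B\in\mathcal B(\beta,M)}\mathbb P_B\big(W(\hat B_D,B)>D^{-\kappa'}\big)\to0$.

Both results are proved in Appendix C.

## 5 Lower bounds

We say that $\Psi$ contains a *regular curve* if there are classes $\psi(u)$, $0\le u\le u_0$, with the following properties. First, $\rho(\psi(u),\psi(v))\ge c|u-v|$ for some $c>0$. Second, $F_{\psi(u)}$ has a density $f_u$ with respect to $F_{\psi(0)}$, and

$$R(u,v)=\int f_uf_v\,dF_{\psi(0)}$$

extends holomorphically to a neighborhood of the origin in $\mathbb C^2$. A segment in the interior of the simplex has $R=1+c'uv$, and a unit-variance Gaussian location family has $R=e^{uv}$.

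**Theorem 6.**

**Summary:** The exponent in Theorem 4(a) is minimax when the first $\lceil2\theta\rceil+1$ terms of the envelope are equal.

**Detailed:** Suppose that $\Psi$ contains a regular curve. Let $\bar b$ be an envelope and put $\beta_0=\bar b_{\lceil2\theta\rceil+1}$. For every $\eta>0$ and all large $D$,

$$\inf_{\hat B}\sup_{B\in\mathcal B(\bar b)}\mathbb P_B\big(W(\hat B,B)\ge D^{-\kappa(\beta_0)-\eta}\big)\ge\tfrac14 .$$

The exponent has a simple interpretation. A light class produces batches of size $m$ with frequency about $m^{-\theta}$. Heavy classes at the same place produce them with frequency $m^{-\theta(1-\beta)}$, and so create sampling noise of order $(m^{-\theta(1-\beta)}/D)^{1/2}$. The light class is masked beyond $m=D^{1/(\theta(1+\beta))}$, which limits the resolution to $m^{-1/2}$.

We next keep the parameter set and change the model. In an *independent-count model*, the count $i_k$ in (1) is drawn from some other law $\tilde q_{b_k}$. We call the model *light-tailed* if, for all small $b$, the law $\tilde q_b$ has all moments and $\tilde q_b(0)>1/2$. Examples are the BNBP, with $\tilde q_b=\mathrm{NB}(r,b)$, the beta-Bernoulli process, and the gamma-Poisson process with or without an individual-level gamma layer.

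**Theorem 7.**

**Summary:** The light-tailed relatives of the HBNBP admit no uniform polynomial rate.

**Detailed:** Suppose that $\Psi$ contains a regular curve, and let $\bar b$ be an envelope. Let the individuals be generated by either

(a) a light-tailed independent-count model, or

(b) the HDP with base distribution $B/B(\Psi)$, a fixed concentration, and independent sizes from a fixed law with all moments.

Then for every $\eta>0$ and all large $D$,

$$\inf_{\hat B}\sup_{B\in\mathcal B(\bar b)}\mathbb P_B\big(W(\hat B,B)\ge D^{-\eta}\big)\ge\tfrac14 .$$

This remains true if the weights of $B$ are revealed to the estimator.

The proofs are in Appendix D, and Table 1 collects the results. Both ingredients of the HBNBP are needed: the polynomial rate is lost if the individual-level beta draw is removed, and also if the negative binomial is replaced by a Bernoulli.

**Table 1.** Minimax rates in $W$ over $\mathcal B(\bar b)$. We assume (K), a regular curve, and $\bar b_1=\dots=\bar b_{\lceil2\theta\rceil+1}=\beta$.

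| Process | Minimax rate |
|---|---|
| HBNBP | $D^{-\kappa(\beta)+o(1)}$, attained by the posterior of Section 4 |
| BNBP, beta-Bernoulli, gamma-Poisson | slower than every power of $D$ |
| HDP, sizes with all moments | slower than every power of $D$ |

## 6 Conclusions

Modeling counts through a hierarchical beta process changes what can be learned about latent classes. For finite-dimensional classes and rapidly decreasing weights, the HBNBP posterior recovers infinitely many classes at a polynomial rate, with no geometric conditions and no growth in the typical size of an individual. Under the conditions of Table 1 we have identified the minimax exponent.

Our results concern a well-specified model with known $r$ and $\theta$. They do not cover unknown or individual-specific hyperparameters, including the practice of setting $r$ from the observed size. They also say nothing about the mixing time of samplers. The sharp exponent for power-law weights remains open.

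## References

Blei, D., Ng, A. and Jordan, M. I. (2003). Latent Dirichlet allocation. *J. Mach. Learn. Res.* 3.

Broderick, T., Mackey, L., Paisley, J. and Jordan, M. I. (2015). Combinatorial clustering and the beta negative binomial process. *IEEE Trans. Pattern Anal. Mach. Intell.* 37. arXiv:1111.1802.

Buchmann, B. and Grübel, R. (2003). Decompounding: an estimation problem for Poisson random sums. *Ann. Statist.* 31.

Chover, J., Ney, P. and Wainger, S. (1973). Functions of probability measures. *J. Analyse Math.* 26.

Cirkovic, D. and Wang, T. (2026). Efficient topic model estimation under heavy-tailed document lengths. arXiv:2607.24641.

Dedecker, J. and Michel, B. (2013). Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *J. Multivariate Anal.* 122.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer.

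Do, D., Chakraborty, S., Terhorst, J. and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference.* Cambridge University Press.

Giles, M. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.

Heaukulani, C. and Roy, D. (2016). The combinatorial structure of beta negative binomial processes. *Bernoulli* 22.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.

Nguyen, T., Le, D., Bariletto, N. and Ho, N. (2026). Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates. arXiv:2612.13478.

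Nguyen, V. and Ho, N. (2026). The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.

Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.* 41.

Nguyen, X. (2015). Posterior contraction of the population polytope in finite admixture models. *Bernoulli* 21.

Nguyen, X. (2016). Borrowing strength in hierarchical Bayes: posterior concentration of the Dirichlet base measure. *Bernoulli* 22.

Podosinnikova, A., Bach, F. and Lacoste-Julien, S. (2015). Rethinking LDA: moment matching for discrete ICA. arXiv:1507.01784.

Pritchard, J., Stephens, M. and Donnelly, P. (2000). Inference of population structure using multilocus genotype data. *Genetics* 155.

Rousseau, J. and Scricciolo, C. (2024). Wasserstein convergence in Bayesian and frequentist deconvolution models. *Ann. Statist.* 52.

Teh, Y. W., Jordan, M. I., Beal, M. and Blei, D. (2006). Hierarchical Dirichlet processes. *J. Amer. Statist. Assoc.* 101.

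Thibaux, R. and Jordan, M. I. (2007). Hierarchical beta processes and the Indian buffet process. *AISTATS.*

Wang, Y. (2019). Convergence rates of latent topic models under relaxed identifiability conditions. *Electron. J. Stat.* 13.

Wei, Y. and Nguyen, X. (2022). Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences. *Ann. Statist.* 50.

Xekalaki, E. (1983). Infinite divisibility, completeness and regression properties of the univariate generalized Waring distribution. *Ann. Inst. Statist. Math.* 35.

Zhou, M., Hannah, L., Dunson, D. and Carin, L. (2012). Beta-negative binomial process and Poisson factor analysis. *AISTATS.*

## Appendix A: The compound Poisson representation

Constants $c,C>0$ may change from line to line. They depend only on the parameters fixed in the statement being proved.

The finite signed measures on finite multisets form a commutative Banach algebra under the convolution $*$ induced by union. Its unit $\mathbf 1$ is the point mass at the empty multiset, and $\exp$ and $\log$ of a measure refer to this algebra. We regard $F^{\otimes j}$ as a law on multisets, so that it is the $j$th convolution power of $F$.

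The count of a class of weight $b$ has the beta negative binomial law

$$q_b(j)=b\,a(b)\,\frac{\Gamma(j+r)\Gamma(j+\theta b)}{j!\,\Gamma(j+r+\theta)},\qquad a(b)=\frac{\Gamma(\theta+1)\,\Gamma(r+\theta(1-b))}{\Gamma(r)\,\Gamma(1+\theta b)\,\Gamma(\theta(1-b))}. \tag{2}$$

This law is infinitely divisible (Xekalaki, 1983). Hence $\sum_jq_b(j)x^j=\exp\sum_{j\ge1}\nu_b(j)(x^j-1)$ with $\nu_b(j)\ge0$, and

$$P_B=\exp\big(\mu_B-\|\mu_B\|\mathbf 1\big),\qquad \mu_B=\sum_k\sum_{j\ge1}\nu_{b_k}(j)\,F_{\psi_k}^{\otimes j}. \tag{3}$$

Thus $X$ is the union of the points of a Poisson process with intensity $\mu_B$. These points are the batches of Section 3. The next lemma shows in particular that $\mu_B$ is finite. Its proof uses a Banach algebra argument in the spirit of Chover et al. (1973).

**Lemma 8.** Fix $\beta<1$. There are a complex neighborhood $U_0$ of $[0,\beta]$, a constant $c_0\in(0,1]$ and holomorphic functions $n_j$ on $U_0$ such that $\nu_b(j)=b\,n_j(b)$ for $b\in(0,\beta]$. Uniformly over $z\in U_0$, $j\ge1$ and real $x\ge1$,

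$$n_j(z)=a(z)\,j^{-1-\theta(1-z)}\big(1+O(j^{-c_0})\big), \tag{4}$$

$$T(x,z):=\sum_{j\ge x}n_j(z)=A(z)\,x^{-\theta(1-z)}\big(1+O(x^{-c_0})\big). \tag{5}$$

Here $A(z)=a(z)/(\theta(1-z))$, the functions $A$ and $1/A$ are bounded on $U_0$, and $\sup_{U_0}\operatorname{Re}z<1$.

*Proof.* On the strip $-1/\theta<\operatorname{Re}z<1$, formula (2) defines holomorphic functions $q_z(j)$, and neither $a(z)$ nor $q_z(0)$ vanishes. By Stirling's formula, uniformly on compact subsets,

$$v_j(z):=j\,q_z(j)/z=a(z)\,j^{-\theta(1-z)}\big(1+O(1/j)\big),\qquad j\ge1.$$

By analytic continuation $\sum_jq_z(j)=1$. Let $u_z$ be the convolution inverse of the sequence $q_z$. Its terms are holomorphic in $z$. Define

$$j\,n_j(z)=\sum_{i=0}^{j-1}v_{j-i}(z)\,u_z(i).$$

Taking the logarithmic derivative of the generating function shows that $\nu_b(j)=b\,n_j(b)$.

Fix $b\in[0,\beta]$, and put $\gamma=\min\{\theta(1-b),1\}/8$ and $\sigma=\theta(1-b)-\gamma$. The sequences with $\sup_j(1+j)^{1+\sigma}|u(j)|<\infty$ form a Banach algebra $\mathcal A$ under convolution, after rescaling the norm. On the disc $\theta|z-b|\le\gamma$ we have $\tau:=\theta(1-\operatorname{Re}z)\in[\sigma,\sigma+2\gamma]$. So $q_z$ is bounded in $\mathcal A$ there, and by Cauchy's estimate it is continuous in $\mathcal A$ at $z=b$.

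With $\lambda=\sum_j\nu_b(j)$ we have $u_b=e^{\lambda}\exp(-\nu_b)$, so $|u_b|\le e^{2\lambda}q_b$. This includes $b=0$, where $\nu_0=0$. Hence $q_b$ is invertible in $\mathcal A$. For $z$ near $b$ it follows that $|u_z(i)|\le C(1+i)^{-1-\sigma}$ and $\sum_iu_z(i)=1$.

Now set $v_i=0$ for $i\le0$ and write $jn_j-v_j=\sum_{i\ge0}(v_{j-i}-v_j)u_z(i)$. For $j\ge4$ we split the sum into three ranges.

- The terms with $i\le\sqrt j$ contribute $O(j^{-\tau-1/2})$.
- The terms with $\sqrt j<i\le j/2$ contribute $O(j^{-\tau-\sigma/2})$.
- The terms with $i>j/2$ contribute $O\big(j^{-\tau-\sigma}+j^{-1-\sigma}\sum_{i\le j}i^{-\tau}\big)=O(j^{-\sigma-\min\{\tau,1\}}\log j)$.

Since $\sigma\ge\tau-2\gamma$ and $\min\{\sigma,1\}\ge7\gamma$, all three are $O(j^{-\tau-\gamma})$. This proves (4) near $b$. Compactness of $[0,\beta]$ gives $U_0$, which we take relatively compact in the strip. Summing (4) gives (5). ∎

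We record two consequences. First, if $B\in\mathcal B(\beta,M)$, then $\|\mu_B\|\le C$ and $\mu_B(N\ge x)\le Cx^{-\theta(1-\beta)}$ for all $x>0$. A union of $n$ batches has size at least $x$ only if one of them has size at least $x/n$. Summing over the Poisson number of batches gives

$$P_B(N\ge x)\le(P_B*P_{B'})(N\ge x)\le Cx^{-\theta(1-\beta)},\qquad B,B'\in\mathcal B(\beta,M). \tag{6}$$

Second, let $Q_{b,\psi}=\sum_jn_j(b)F_\psi^{\otimes j}$ and fix $0<\alpha<\min\{1,\theta(1-\beta)\}$. We have $\|F_\psi^{\otimes j}-F_{\psi'}^{\otimes j}\|\le2(j\rho(\psi,\psi'))^\alpha$. With (4) and Cauchy's estimate this gives, for $b,b'\in[0,\beta]$,

$$\|Q_{b,\psi}\|\le C,\qquad\|Q_{b,\psi}-Q_{b',\psi'}\|\le C\big(|b-b'|+\rho(\psi,\psi')^\alpha\big). \tag{7}$$

Also $\mu_B=\sum_kb_kQ_{b_k,\psi_k}$, and coupling the Poisson processes gives $\|P_B-P_{B'}\|\le2\|\mu_B-\mu_{B'}\|$. So if all weights are at most $\beta$, then for any $K$ and any labeling of the atoms,

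$$\|P_B-P_{B'}\|\le C\sum_{k\le K}\big(|b_k-b_k'|+\rho(\psi_k,\psi_k')^\alpha\big)+C\sum_{k>K}(b_k+b_k'). \tag{8}$$

Formulas (1), (3) and (8) also make sense for lists of atoms with repeated locations or zero weights.

**Lemma 9.** Let $\beta<\beta'<1$ and $M<\infty$. There are $M'\ge M$, $m_0$ and $c>0$ with the following property. If $B^*\in\mathcal B(\beta,M)$ and $B\notin\mathcal B(\beta',M')$, then $P_B$ and $P_{B^*}$ differ by at least $c$ on one of the events $\{N=0\}$ and $\{N\ge m_0\}$.

*Proof.* We have $1-q_b(0)=\mathbb E[1-(1-p)^r]\ge\min\{r,1\}b$. Therefore $P_B(N=0)\le e^{-\min\{r,1\}B(\Psi)}$, whereas $P_{B^*}(N=0)=e^{-\|\mu_{B^*}\|}\ge e^{-C}$. This handles $B(\Psi)>M'$ for large $M'$.

The law $q_b$ is stochastically increasing in $b$. So if $b_1>\beta'$, then $P_B(N\ge m)\ge\sum_{j\ge m}q_{\beta'}(j)\ge cm^{-\theta(1-\beta')}$. For a large fixed $m=m_0$ this is at least twice the bound (6) for $B^*$. ∎

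## Appendix B: Proofs for Section 3

Throughout this appendix $s=\theta(1+\beta)$.

### B.1 Separating the batches

**Lemma 10.** Let $B,B'\in\mathcal B(\beta,M)$, $h=h(P_B,P_{B'})$ and $m\ge1$. If $|\varphi|\le1\{N\ge m\}$, then

$$|\mu_{B'}(\varphi)-\mu_B(\varphi)|\le C\big(m^{-\theta(1-\beta)/2}h+h^2\big).$$

*Proof.* Abbreviate $P=P_B$ and $P'=P_{B'}$, and similarly $\mu,\mu'$. The left side is bounded, so we may assume that $h$ is small. The convolution inverse $P^{-1}=e^{\|\mu\|}\exp(-\mu)$ satisfies $|P^{-1}|\le e^{2\|\mu\|}P$. Hence $V=(P'-P)*P^{-1}$ has $\|V\|\le Ch\le1/2$, and $\|\log(\mathbf 1+V)-V\|\le\|V\|^2$.

The exponential is injective on real measures. Indeed, if $\exp\sigma=\mathbf 1$, then $\sigma$ has no mass at the empty multiset, and the restriction of $\sigma$ to the smallest size at which it is nonzero would survive in $\exp\sigma$. Since $\mathbf 1+V=P'*P^{-1}$, it follows that $\log(\mathbf 1+V)=\mu'-\mu$ on nonempty multisets. Thus

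$$\mu'(\varphi)-\mu(\varphi)=V(\varphi)+O(h^2).$$

Now $V(\varphi)=(P'-P)(\tilde\varphi)$, where $\tilde\varphi(x)=\int\varphi(x\cup y)P^{-1}(dy)$. We have $\tilde\varphi(x)^2\le CP\{y:N(x)+N(y)\ge m\}$. By the Cauchy–Schwarz inequality and (6),

$$V(\varphi)^2\le2h^2\,(P+P')(\tilde\varphi^2)\le Ch^2\,\big((P+P')*P\big)(N\ge m)\le Ch^2m^{-\theta(1-\beta)}.\qquad∎$$

### B.2 Removing the bias toward heavy classes

**Lemma 11.** Fix $\beta,\eta\in(0,1)$ and $\Lambda\ge1$. There is $\varepsilon\in(0,\beta]$ such that, for every $K$, the following holds for all sufficiently small $\delta>0$. For every $m\in[\delta^{-\eta},\delta^{-\Lambda}]$, every integer $l\ge1$ and every set $S\subset(0,\beta]$ of at most $K$ points, there is a real sequence $w$ with

$$|w(j)|\le m^\theta\delta^{-\eta}\,1\{j\ge m\},\qquad\Big|\sum_jw(j)\nu_b(j)-b^l\Big|\le b\,\delta\quad\text{for all }b\in S\cup(0,\varepsilon].$$

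It is essential that $\varepsilon$ does not depend on $K$ and that the points of $S$ need not be separated.

*Proof.* Choose $\omega\in(0,1-\beta)$ so small that $\theta\omega\Lambda\le\eta/4$ and $U=\{z:\operatorname{dist}(z,[0,\beta])<\omega\}\subset U_0$. Then $U$ lies in the unit disc, and $m^{\theta\omega}\le\delta^{-\eta/4}$.

**Interpolation.** Take $n\ge1$ nodes in $[0,\beta]$, with repetitions allowed. For $f$ bounded and holomorphic on $U$, let $\mathcal If\in\mathbb C^n$ be the unique vector $y$ for which $\sum_{t=0}^{n-1}y_te^{tz}$ interpolates $f$ at the nodes in Hermite's sense. This is polynomial interpolation in the variable $e^z$, which is injective on $U$. We claim that

$$\|\mathcal If\|_1\le C_1^n\sup_U|f|, \tag{9}$$

where $C_1\ge1$ depends only on $\beta$ and $\omega$.

To see this, write the polynomial in Newton's form. Its divided differences are Cauchy integrals over the image under $e^z$ of the curve $\operatorname{dist}(z,[0,\beta])=\omega/2$. That image has positive distance from $[1,e^\beta]$, so the divided difference of order $t$ is at most $C^{t+1}\sup_U|f|$. The Newton basis polynomial of degree $t$ has coefficients of total absolute value at most $(1+e)^t$. This proves (9).

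Choose $\lambda>0$ with $\lambda\log(eC_1)\le c_0\eta/8$, and set

$$L=\lfloor\lambda\log(1/\delta)\rfloor,\qquad\varepsilon=\min\{\beta,\ \omega e^{-3/\lambda}\}.$$

As nodes take the points of $S$, together with $0$ repeated $L$ times. Then $n\le K+L$, so for small $\delta$,

$$(eC_1)^n\le\delta^{-c_0\eta/4}. \tag{10}$$

**Perturbation.** Put $x_t=me^{t/\theta}$ for $0\le t<n$. By (5),

$$x_t^\theta\,T(x_t,z)=A(z)\,m^{\theta z}e^{tz}\big(1+E_t(z)\big),$$

where $E_t$ is holomorphic on $U$ and $|E_t|\le Cm^{-c_0}\le C\delta^{c_0\eta}$. By (9) and (10), the linear map $\mathcal Ey=\mathcal I\big(\sum_ty_te^{tz}E_t(z)\big)$ has $\ell^1$ operator norm at most $C(eC_1)^n\delta^{c_0\eta}$. For small $\delta$ this is at most $1/2$.

Let $f(z)=z^{l-1}m^{-\theta z}/A(z)$, so that $\sup_U|f|\le C\delta^{-\eta/4}$. Define $y=(\mathrm{Id}+\mathcal E)^{-1}\mathcal If$. By (9) and (10),

$$e^n\|y\|_1\le C\delta^{-\eta/2}. \tag{11}$$

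By construction, $\sum_ty_te^{tz}(1+E_t(z))$ interpolates $f$ at the nodes. Multiplying by $A(z)m^{\theta z}$, we find that

$$g(z)=\sum_ty_t\,x_t^\theta\,T(x_t,z)-z^{l-1}$$

vanishes on $S$ and vanishes to order $L$ at $0$.

**The weights.** Set $w(j)=\operatorname{Re}\sum_ty_tx_t^\theta1\{j\ge x_t\}$. The bound on $w$ follows from (11). For $b\in(0,\beta]$,

$$\sum_jw(j)\nu_b(j)-b^l=b\operatorname{Re}g(b),$$

which is zero on $S$. On the disc $|z|<\omega$ we have $|g|\le Cm^{\theta\omega}e^n\|y\|_1+1\le\delta^{-1}$ for small $\delta$. For $0<b\le\varepsilon$ and small $\delta$, Schwarz's lemma then gives

$$|g(b)|\le(\varepsilon/\omega)^L\delta^{-1}\le e^{-3L/\lambda}\delta^{-1}\le\delta.\qquad∎$$

### B.3 Proof of Theorem 1

It suffices to prove the bound with an arbitrary $\delta>h(P_B,P_{B'})$ in place of $h$. The left side is at most $2M$, so we may assume that $\delta$ is small and that $m^{s/2}\delta\le1$.

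Let $m'=\max\{m,\lceil\delta^{-\eta}\rceil\}$. Then $m'\le2m\delta^{-\eta}$ and $m'\le\delta^{-\Lambda}$ with $\Lambda=2+2/s$. Marginalization does not increase total variation, so it is enough to bound the difference of the measures $G_{l,m'}$.

Take $\varepsilon$ from Lemma 11, and let $S$ be the set of weights of $B$ or $B'$ that exceed $\varepsilon$. It has at most $K=2M/\varepsilon$ points. Let $w$ be the sequence that the lemma provides for $m'$.

Let $f$ be symmetric on $\mathcal X^{m'}$ with $|f|\le1$. For a multiset $x$ of size at least $m'$, let $\varphi(x)$ be $w(N(x))$ times the average of $f$ over all choices of $m'$ of its members. Put $\varphi(x)=0$ for smaller $x$. By (3),

$$\mu_B(\varphi)=\sum_k\Big(\sum_jw(j)\nu_{b_k}(j)\Big)F_{\psi_k}^{\otimes m'}(f),$$

which is within $M\delta$ of $G_{l,m'}(B)(f)$. The same holds for $B'$. Symmetric functions suffice to compute the norm of a symmetric measure, so Lemma 10 yields

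$$\|G_{l,m'}(B)-G_{l,m'}(B')\|\le2M\delta+C\delta^{-\eta}\big(m'^{\,s/2}\delta+m'^{\,\theta}\delta^2\big).$$

We have $s/2\le\theta\le s$, and hence $m^\theta\delta^2\le(m^{s/2}\delta)^2\le m^{s/2}\delta$. The right side is therefore at most $Cm^{s/2}\delta^{1-(1+\theta)\eta}$. Since $\eta$ was arbitrary, the theorem follows. No constant in the argument depends on $\Psi$. ∎

### B.4 Proof of Theorem 2

We use Yatracos' minimum distance estimator. Given $n$ candidate laws and $m$ independent draws from any law $Q$, it selects a candidate $\hat Q$ such that, with probability at least $1-\delta$,

$$\|\hat Q-Q\|\le3\min_{Q'}\|Q'-Q\|+4\sqrt{\log(2n^2/\delta)/(2m)}, \tag{12}$$

where the minimum is over the candidates. This follows from Theorem 6.3 of Devroye and Lugosi (2001) and Hoeffding's inequality. Applying it to a $1/m$-net of $\Psi$ gives estimators $\hat\psi_m$ such that, for all $\psi$ and $\delta\le1/2$,

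$$F_\psi^{\otimes m}\Big(\rho(\hat\psi_m,\psi)>C\sqrt{\log(m/\delta)/m}\Big)\le\delta. \tag{13}$$

We now telescope over sample sizes, as in multilevel Monte Carlo (Giles, 2008). As before, it suffices to consider a small $\delta>h(P_B,P_{B'})$. Let $s'=\max\{s,1\}$, and let $2^n$ be the least power of two that is at least $\delta^{-2/s'}$. For $m\le2^n$, the radius in (13) is at most $\ell/\sqrt m$, where $\ell=C\sqrt{\log(1/\delta)}\ge1$.

Let $f$ be 1-Lipschitz with $|f|\le1$, and put $g_1=f(\hat\psi_1)$. For $m=2,4,\dots,2^n$, let $g_m$ be

$$f\big(\hat\psi_m(x_1,\dots,x_m)\big)-f\big(\hat\psi_{m/2}(x_1,\dots,x_{m/2})\big),$$

truncated to $[-3\ell/\sqrt m,\,3\ell/\sqrt m]$. Under sampling from $F_\psi$, with probability at least $1-(n+1)\delta$ no truncation occurs and $\sum_mg_m$ is within $\ell2^{-n/2}$ of $f(\psi)$. Since always $|g_m|\le2$,

$$\Big|f(\psi)-\sum_mF_\psi^{\otimes m}(g_m)\Big|\le\ell\,\delta^{1/s'}+C(n+1)^2\delta .$$

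Integrate against $B-B'$ and apply Theorem 1 with $l=1$ to each term. This gives

$$W(B,B')\le C\ell\,\delta^{1/s'}+C(n+1)^2\delta+C\ell\,\delta^{1-\eta}\sum_mm^{(s-1)/2}.$$

The last sum is at most $C(n+1)\delta^{1/s'-1}$. Hence $W(B,B')\le C\delta^{1/s'-2\eta}$, and $1/s'=2\kappa(\beta)$. ∎

### B.5 Proof of Theorem 3

By Lemma 9, once $h_0$ is small we may assume that $B$ and $B^*$ lie in one fixed set $\mathcal B(\beta,M)$.

**Convergence.** Suppose that $h(P_{B_n},P_{B^*})\to0$. For a base measure $B$, let $B^\sharp=\sum_kb_k\delta_{(b_k,\psi_k)}$, a measure on $[0,1]\times\Psi$. If $f$ is Lipschitz, then $F_\psi^{\otimes m}(f\circ\hat\psi_m)\to f(\psi)$ uniformly in $\psi$, by (13). Theorem 1 therefore shows that the integral of $b^{l-1}f(\psi)$ under $B_n^\sharp$ converges to its integral under $(B^*)^\sharp$, for every $l\ge1$. By the Stone–Weierstrass theorem, $B_n^\sharp\to(B^*)^\sharp$ weakly.

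If $\varepsilon>0$ is not a weight of $B^*$, then $b^{-1}1\{b>\varepsilon\}$ is bounded and is continuous almost everywhere under the limit. So the counting measures of the atoms heavier than $\varepsilon$ converge weakly. They are integer-valued, and hence $d_\varepsilon(B_n,B^*)\to0$.

**Rate.** Choose $\varepsilon<t$, not a weight of $B^*$, with $\log(1/t)\le\eta\log(t/\varepsilon)$. Let $(b_k^*,\psi_k^*)$, $k\le K$, be the atoms of $B^*$ heavier than $\varepsilon$. Let $\zeta\in(0,1]$ be a lower bound for the distances between their locations. By the first step, for small $h_0$ the atoms of $B$ heavier than $\varepsilon$ can be labeled $(b_k,\psi_k)$, $k\le K$, so that $\rho(\psi_k,\psi_k^*)\le\zeta/4$, and so that $b_k>t$ exactly when $b_k^*>t$.

Fix $k$ with $b_k^*>t$ and a small $\delta>h(P_B,P_{B^*})$. Let $l=\lceil\log(1/\delta)/\log(t/\varepsilon)\rceil$, so that

$$(\varepsilon/t)^l\le\delta,\qquad t^{-l}\le\delta^{-\eta}/t.$$

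Take $m=\lceil C\log(1/\delta)\rceil$ with $C$ so large that the radius in (13) is at most $\zeta/8$. The event $E=\{\rho(\hat\psi_m,\psi_k^*)<\zeta/2\}$ has probability at least $1-\delta$ under $\psi_k$ and $\psi_k^*$. It has probability at most $\delta$ under every other atom of $B$ or $B^*$ heavier than $\varepsilon$.

Apply Theorem 1 to the functions $1_E(x_1,\dots,x_m)f(x_{m+1})$ with $|f|\le1$. We obtain

$$\big\|b_k^lF_{\psi_k}-(b_k^*)^lF_{\psi_k^*}\big\|\le C(m+1)^{s/2}\delta^{1-\eta}+2M\delta+2M\varepsilon^{l-1}.$$

Dividing by $(b_k^*)^l\ge t^l$ gives

$$\big\|(b_k/b_k^*)^lF_{\psi_k}-F_{\psi_k^*}\big\|\le C\delta^{1-3\eta}.$$

Comparing total masses gives $|b_k/b_k^*-1|\le|(b_k/b_k^*)^l-1|\le C\delta^{1-3\eta}$. The triangle inequality then gives $\rho(\psi_k,\psi_k^*)\le2C\delta^{1-3\eta}$. Since $\eta$ was arbitrary, this proves the theorem. ∎

## Appendix C: Proofs for Section 4

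### C.1 Proof of Theorem 4

Fix $\beta'\in(\beta,1)$ and $\eta\in(0,1/4)$. Let $M=\sum_k\bar b_k$, take $M'$ from Lemma 9, and write $\mathcal B'=\mathcal B(\beta',M')$ and $P_*=P_{B^*}$. We show that, uniformly over $B^*\in\mathcal B(\bar b)$, the posterior concentrates on

$$\{B\in\mathcal B':\ h(P_B,P_*)\le e_D\},\qquad e_D=D^{-1/2+\eta}. \tag{14}$$

Since $\beta'-\beta$ and $\eta$ can be arbitrarily small, part (a) then follows from Theorem 2 and part (b) from Theorem 3.

We follow the testing method of Ghosal et al. (2000). By (K) the laws $P_B$ have densities $p_B$ with respect to a common measure. Let $Z=\int\prod_{d\le D}(p_B/p_{B^*})(X_d)\,\Pi(dB)$. For every set $\mathcal C$, test $\phi$ and $z>0$,

$$\mathbb E_{B^*}\Pi(\mathcal C\mid X_1,\dots,X_D)\le P_*^D(Z<z)+P_*^D\phi+z^{-1}\int_{\mathcal C}P_B^D(1-\phi)\,\Pi(dB). \tag{15}$$

Put $\xi=D^{-4}$, $K=\lceil D^\eta\rceil$ and $K'=\lceil D^{3\eta/2}\rceil$, and let $D$ be large. Under $\Pi$, the number of weights above $\xi$ is Poisson with mean $\lambda_D\le C\log D$. The sum $Y$ of the remaining weights is independent of the atoms above $\xi$. By Campbell's formula $\mathbb Ee^{Y/\xi}\le C$, so $\Pi(Y>D^{-2})\le Ce^{-D^2}$.

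**Denominator.** The number $K^*$ of weights of $B^*$ above $\xi$ is at most $K$. The remaining weights sum to at most $K\xi+\sum_{k>K}\bar b_k\le D^{-2}$.

Let $\mathcal N$ be the event that $Y\le D^{-2}$ and that $B$ has exactly $K^*$ atoms above $\xi$, which can be labeled so that

$$b_k\in[b_k^*,b_k^*+\xi],\qquad\rho(\psi_k,\psi_k^*)\le\xi^{1/\alpha}.$$

Here $\alpha$ is the exponent in (8) for $\beta'$. Each of these $K^*$ regions has intensity at least $D^{-C}$, so

$$\Pi(\mathcal N)\ge\tfrac12e^{-\lambda_D}D^{-CK^*}/K^*!\ge e^{-CK\log D}.$$

By (8), $\|P_B-P_*\|\le CD^{-2}$ on $\mathcal N$. The mixture $\bar P=\int P_B^D\,\Pi(dB\mid\mathcal N)$ therefore satisfies $\|\bar P-P_*^D\|\le C/D$. It follows that the set where the density of $\bar P$ is less than half that of $P_*^D$ has $P_*^D$-probability at most $C/D$. Hence $P_*^D(Z<z)\le C/D$ for $z=\frac12e^{-CK\log D}$.

**Sieve.** Let $\mathcal F$ consist of those $B\in\mathcal B'$ with $Y\le D^{-2}$ and at most $K'$ weights above $\xi$. Then

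$$\Pi(\mathcal B'\setminus\mathcal F)\le e^{(e-1)\lambda_D-K'}+Ce^{-D^2}=o(z).$$

By (15) with $\phi=0$, the posterior mass of $\mathcal B'\setminus\mathcal F$ vanishes.

For $B\in\mathcal F$, round the weights above $\xi$ down to multiples of $\xi$, move their locations to a $\xi^{1/\alpha}$-net, and discard the other atoms. By (8) and (K), this covers $\{P_B:B\in\mathcal F\}$ by $e^{CK'\log D}$ Hellinger balls of radius $C/D$.

**Tests.** For any law $P_1$ there is a test of $P_*$ against $\{P:h(P,P_1)<h(P_*,P_1)/2\}$ with both error probabilities at most $e^{-cDh(P_*,P_1)^2}$, where $c$ is universal (Ghosal and van der Vaart, 2017, Appendix D). Take the maximum of these tests over the centers of the covering that are at distance at least $e_D/2$ from $P_*$. Since $K'\log D=o(D^{2\eta})$, this tests $P_*$ against $\{B\in\mathcal F:h(P_B,P_*)>e_D\}$ with errors at most $e^{-cD^{2\eta}}=o(z)$.

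Finally, Lemma 9 and Hoeffding's inequality give a test of $P_*$ against the complement of $\mathcal B'$ with errors at most $Ce^{-cD}=o(z)$. Two further applications of (15) prove concentration on (14). ∎

### C.2 Proof of Proposition 5

We have $\mu_B=\int Q_{b,\psi}\,dB^\sharp$, with $B^\sharp$ as in Section B.5. By (7) and (K), the space $[0,\beta]\times\Psi$ can be partitioned into $n\le(C/\varepsilon)^C$ cells on which $Q_{b,\psi}$ varies by at most $\varepsilon$ in norm. If the masses that $B^\sharp$ and $B'^\sharp$ give to each cell agree to within $\varepsilon/n$, then $\|P_B-P_{B'}\|\le C\varepsilon$.

So $\{P_B:B\in\mathcal B(\beta,M)\}$ contains a $C\varepsilon$-net whose cardinality has logarithm at most $(C/\varepsilon)^{C}$. Apply (12) to this net with $m=D$, $\delta=1/D$ and $\varepsilon$ a sufficiently small negative power of $D$. We obtain $\hat B_D\in\mathcal B(\beta,M)$ with $\|P_{\hat B_D}-P_B\|\le CD^{-c}$, with probability at least $1-1/D$. Theorem 2 completes the proof. ∎

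## Appendix D: Proofs for Section 5

We use Le Cam's two-point bound: if $W(B^0,B^1)\ge2\epsilon$ and $\|P_{B^0}^D-P_{B^1}^D\|\le1$, then every estimator errs by at least $\epsilon$ with probability at least $1/4$ under one of the two measures.

Our alternatives match moments, as in Heinrich and Kahn (2018). Fix an integer $J\ge1$ and a small weight $w$. For small $\Delta>0$, write $F_i=F_{\psi(i\Delta)}$ for $0\le i\le J$. Let the list $\mathcal L^0$ have $\binom Ji$ atoms of weight $w$ at $\psi(i\Delta)$ for each even $i$, and define $\mathcal L^1$ in the same way with odd $i$. Each list has $2^{J-1}$ atoms. The function $(c\Delta-\rho(\cdot,\psi(0)))_+$ shows that

$$W(\mathcal L^0,\mathcal L^1)\ge cw\Delta, \tag{16}$$

and adding the same atoms to both lists does not change $W$.

Coincident atoms can be separated by arbitrarily small moves along the curve, which is continuous near $0$ because $R$ is. In each model considered, this changes $W$ and the law of the data arbitrarily little. We may therefore work with lists.

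**Lemma 12.** Let $\sigma_j=\sum_{i=0}^J(-1)^i\binom JiF_i^{\otimes j}$ and $\pi_j=\sum_{i=0}^JF_i^{\otimes j}$. Then, with $C$ depending only on $J$ and the curve,

$$\int\Big(\frac{d\sigma_j}{d\pi_j}\Big)^2d\pi_j\le C\min\{1,(j\Delta^2)^J\},\qquad\|\sigma_j\|\le C(j\Delta^2)^{J/2}.$$

*Proof.* Since $|\sigma_j|\le2^J\pi_j$, the integral is bounded, and we may assume that $j\Delta^2$ is small. We have $R(u,0)=R(0,v)=1$, so $R(u,v)=1+O(|uv|)$. Hence $|R^j|\le C$ on the polydisc $|u|,|v|\le c/\sqrt j$.

Because $\pi_j\ge F_0^{\otimes j}$, the integral is at most

$$\sum_{i,i'}(-1)^{i+i'}\binom Ji\binom J{i'}R(i\Delta,i'\Delta)^j\le\Delta^{2J}\sup_{[0,J\Delta]^2}\big|\partial_u^J\partial_v^JR^j\big|.$$

By Cauchy's estimate this is at most $C\Delta^{2J}j^J$. The second bound follows from the first by the Cauchy–Schwarz inequality. ∎

### D.1 Proof of Theorem 6

Take $J=\lceil2\theta\rceil$ and $w\le\bar b_{J+1+2^{J-1}}$. Form $B^0$ and $B^1$ by adding to $\mathcal L^0$ and $\mathcal L^1$ one atom of weight $\beta_0$ at each of $\psi(0),\dots,\psi(J\Delta)$. Both lists respect the envelope. Their intensities (3) satisfy

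$$\mu^0-\mu^1=\sum_j\nu_w(j)\sigma_j,\qquad\mu^0+\mu^1\ge\sum_j\big(\nu_{\beta_0}(j)+\nu_w(j)\big)\pi_j .$$

The squared Hellinger distance between the two Poisson processes is $2-2\exp(-h(\mu^0,\mu^1)^2/2)\le h(\mu^0,\mu^1)^2$, and an individual is a function of the Poisson process. Put $s_0=\theta(1+\beta_0-2w)\in(0,J)$. By Lemma 12 and (4), with $0/0=0$,

$$\begin{aligned}h(P_{B^0},P_{B^1})^2&\le\int\frac{(d\mu^0-d\mu^1)^2}{d\mu^0+d\mu^1}\le C\sum_j\frac{\nu_w(j)^2}{\nu_{\beta_0}(j)+\nu_w(j)}\min\{1,(j\Delta^2)^J\}\\&\le C\sum_jj^{-1-s_0}\min\{1,(j\Delta^2)^J\}\le C\Delta^{2s_0}.\end{aligned}$$

Choose $\Delta=cD^{-1/(2s_0)}$ with $c$ small, and use $\|P^D-Q^D\|\le2\sqrt D\,h(P,Q)$. By (16) and the two-point bound, the minimax error is at least a constant times $D^{-1/(2s_0)}$. Since $w$ can be arbitrarily small, this proves the theorem when $\theta(1+\beta_0)\ge1$.

Otherwise $\kappa(\beta_0)=1/2$. Compare single atoms at the same location with weights $\beta_0$ and $\beta_0-cD^{-1/2}$. The corresponding beta laws in (1) are at Hellinger distance $O(cD^{-1/2})$, and hence so are the laws of an individual. The two-point bound applies again. ∎

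### D.2 Proof of Theorem 7

Take any $J\ge2$ and a small $w\le\bar b_{2^{J-1}}$. Let $P^0$ and $P^1$ be the laws of an individual under $\mathcal L^0$ and $\mathcal L^1$. We show that $\|P^0-P^1\|\le C\Delta^J$.

(a) Write $\tilde q_w=\tilde q_w(0)(\delta_0+\vartheta g)$, where $\vartheta<1$ and $g$ is a law on the positive integers with all moments. Then $\tilde q_w=\tilde q_w(0)\exp(\tilde\nu)$, where $\tilde\nu=\sum_{n\ge1}(-1)^{n+1}\vartheta^ng^{*n}/n$. Moreover,

$$\sum_jj^{J/2}|\tilde\nu(j)|\le\sum_n\vartheta^nn^{J/2}\sum_jj^{J/2}g(j)<\infty .$$

So $P^0$ and $P^1$ are exponentials of signed measures of bounded norm whose difference is $\sum_j\tilde\nu(j)\sigma_j$. The exponential is Lipschitz on bounded sets, and Lemma 12 gives the claim.

(b) Given $N$, the observations of an individual are partitioned by a Chinese restaurant process whose law does not depend on the base measure. The blocks are then drawn independently, a block of size $j$ from $\int F_\psi^{\otimes j}\,B(d\psi)/B(\Psi)$. Under the two lists these laws differ by $2^{1-J}\sigma_j$. Summing over blocks and using Lemma 12 gives $\|P^0-P^1\|\le C\Delta^J\,\mathbb EN^{J/2}$.

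In both cases choose $\Delta=cD^{-1/J}$ with $c$ small. By (16) and the two-point bound, the minimax error is at least a constant times $D^{-1/J}$. The two lists have the same weights and $J$ was arbitrary, so the theorem follows. ∎
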